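# On the Exact Cost of Dependence Maximization for Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependence maximization gives each feature subset a score, computed from that subset and the response, and returns the subset with the highest score. Liu and Ruan showed that it can miss necessary features when the score is HSIC. We study what the best possible score can do. Suppose that one of $p$ categorical features, each with $N$ levels, is sufficient for the response, and that the sample size is $N^\alpha$ with $6/7<\alpha<1$. Pairwise comparisons then find a single feature with vanishing loss. We prove that every dependence maximizer with vanishing loss must, in the worst case, select at least $H_p=1+\frac12+\dots+\frac1p$ features on average. Nothing is assumed about the score. We also construct a score that selects at most $\log_2(p+1)$ features on average, and attains $H_p$ when the features are nested. The cost is of order $\log p$ for any fixed number of relevant features.

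## 1 Introduction

Many methods of feature selection share one design. A number $T_S$ measures how strongly the response $Y$ depends on the features $X_S$, and the method returns
$$
\hat S=\operatorname*{argmax}_{S\subseteq\{1,\dots,p\}}T_S. \tag{1.1}
$$
A popular choice of $T_S$ is the Hilbert–Schmidt Independence Criterion (HSIC) [GBSS05, SSGBB12]. Liu and Ruan [LR24] showed that, for radial kernels, its maximizer can omit a feature needed to explain $Y$, even at the population level.

Their counterexample leaves open whether the fault lies with HSIC or with the design (1.1). One could try another dependence measure, a bias correction, or a penalty. One could also accept some redundant features as insurance. Keeping every feature is always safe, so the question is quantitative: with the best possible score, how many features must (1.1) keep?

We answer this for categorical features, at sample sizes large enough to select features but too small to learn the regression function. The number is logarithmic in $p$, even when one feature suffices. For nested features it is exactly the harmonic number $H_p$.

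### 1.1 Problem Setup: Definitions and Notation

Write $[p]=\{1,\dots,p\}$. We observe $n$ independent copies of $(X,Y)\sim\mathbb P$, where $X\in[K]^p$ and $Y\in[-1,1]$. For $S\subseteq[p]$, put
$$
f_S=\mathbb E[Y\mid X_S],\qquad \ell(S)=\mathbb E\,(f_{[p]}-f_S)^2 .
$$
The *loss* $\ell(S)$ is the explained variance given up by keeping only $X_S$. It does not increase when $S$ grows. We call $S$ *sufficient* if $\ell(S)=0$.

**Definition 1 (Dependence maximizer).** A dependence maximizer is a rule (1.1) in which each $T_S\in[-\infty,\infty)$ is a function of the observed columns $(X_S,Y)$ and of auxiliary randomness. This randomness is independent of the data and may be shared among subsets. Ties are broken by a fixed ordering of the subsets.

The scores may depend on $S,n,p,K$ in any way. The definition covers empirical HSIC, distance covariance, mutual information, penalized likelihood, and the cross-validated accuracy of any learner. Size constraints are imposed through the value $-\infty$. The weighted HSIC of [LR24] is obtained by maximizing over weights supported in $S$ and breaking ties toward smaller sets. The kernel conditional covariance criterion [FBJ09, CSWJ17] is also covered after a change of sign, since it uses only $(X_S,Y)$.

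**Definition 2 (Models).** The class $\mathcal P_k$ consists of the distributions with a sufficient set of size $k$. We write $N=K^k$ for the number of values of $k$ features. The class $\mathcal P_{\rm nest}\subseteq\mathcal P_1$ consists of the distributions for which the features can be ranked so that
$$
f_S=f_{\{j\}}\quad\text{whenever $j$ is the highest-ranked member of $S$}. \tag{1.2}
$$

Successive coarsenings of one variable, in an unknown order, are nested in this sense.

**Definition 3 (Cost).** Fix $p,k,\alpha$, and let $K\to\infty$ with $n=\lfloor N^\alpha\rfloor$. A sequence of rules is *consistent* on a class $\mathcal P$ if $\sup_{\mathcal P}\mathbb E\,\ell(\hat S)\to0$. Define
$$
\operatorname{cost}(\mathcal P)=\inf\ \limsup_{K\to\infty}\ \sup_{\mathbb P\in\mathcal P}\mathbb E|\hat S|,
$$
where the infimum is over consistent sequences of dependence maximizers.

### 1.2 Main Results

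Throughout, $p\ge2k$ and $R=1+\binom pk$.

**Theorem 1.** *For every $6/7<\alpha<1$,*
$$
\operatorname{cost}(\mathcal P_{\rm nest})=H_p,
\qquad
kH_{\lfloor p/k\rfloor}\le\operatorname{cost}(\mathcal P_k)\le k\log_2R .
$$

The extra features are a cost of the design (1.1), since other rules avoid them. They also disappear once the regression function can be learned.

**Proposition 1.** *For $6/7<\alpha<1$, some rule outside Definition 1 is consistent on $\mathcal P_k$ and selects exactly $k$ features. For $\alpha>1$, some dependence maximizer does the same.*

Theorem 1 rests on two finite-sample results. The first uses one family of counterexamples for all scores. In these examples, omitting the relevant feature loses almost all of the variance of $Y$.

**Theorem 2.** *Let $k=1$ and $\eta,\delta\in(0,1)$. For all $N\ge N_0(p,\eta,\delta)$ there is a prior on pairs $(\mathbb P,j_*)$, with $\mathbb P\in\mathcal P_{\rm nest}$ and $Y\in\{\pm1\}$, such that:*

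1. *The set $\{j_*\}$ is sufficient, and $\ell(S)\ge1-\delta$ whenever $j_*\notin S$.*
2. *Every dependence maximizer using $n\le N^{1-\eta}$ observations satisfies, on average over the prior,*
$$
\mathbb E|\hat S|\ \ge\ H_p\cdot\Pr(j_*\in\hat S)-\delta .
$$

In particular, a maximizer limited to $b$ features finds $j_*$ with probability at most $(b+\delta)/H_p$. The second result shows that logarithmically many features are enough.

**Theorem 3.** *Let $4\le n\le N$ and $\varepsilon\in(0,1]$. Put $\gamma=CR^2N^6/(n^7\varepsilon^8)$, where $C$ is an absolute constant. There is a dependence maximizer such that, for all $\mathbb P\in\mathcal P_k$,*
$$
\Pr(\ell(\hat S)>\varepsilon)\le\gamma,\qquad \mathbb E|\hat S|\le k\log_2R .
$$
*If $k=1$ and $\mathbb P\in\mathcal P_{\rm nest}$, then also $\mathbb E|\hat S|\le H_p+p\gamma$.*

Our counterexamples also have a consequence at the population level. Say that a deterministic criterion $(\Phi_S(\mathbb P))_S$ has *order $d$* if $\Phi_S$ depends only on the joint law, for $d$ independent draws, of their responses and of the indicators $\mathbf 1\{X^s_j=X^t_j\}$, $j\in S$. With one-hot coding, HSIC for every radial kernel has order four. So do its normalized and weighted versions.

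**Proposition 2.** *For all $p,d\ge2$ and $\delta\in(0,1)$, there are $K$ and $p!$ distributions in $\mathcal P_{\rm nest}$ with the following property. For every criterion of order $d$, under one of these distributions the population maximizer either keeps all $p$ features or has loss at least $1-\delta$.*

We do not determine the leading constant on $\mathcal P_1$, where the bounds are asymptotic to $\ln p$ and $\log_2p$, or the optimal dependence on $k$. The threshold $N_0$ is not explicit.

### 1.3 Connections to Prior Literature

The counterexample of [LR24] concerns one family of scores. Kong [Kon26] proved a broader population-level obstruction: a dependence measure that is continuously differentiable up to the boundary of the simplex and obeys data processing must vanish when the processed alphabet is the larger one. That does not settle the selection problem, because a maximizer may keep both a feature and its degraded copy. Proposition 2 allows this. Theorem 2 also removes every regularity condition on the score.

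Estimating entropy on $N$ symbols takes order $N/\log N$ observations [VV11, WY16]. We borrow the Poissonized moment matching used in that work. An estimation bound is not enough here, since a score need not estimate anything. Moreover, a score on two features can detect which is more informative. Our construction lets every subset reveal its own internal ranking while hiding its position among the other features.

For noiseless responses, Beretta, Harms and Koch [BHK26] showed that checking whether $Y$ is a function of $X_S$ on the sample selects $k$ features with an optimal number of observations, proportional to $\sqrt N$ when $\binom pk$ and the accuracy are held fixed. Their rule is a dependence maximizer. Theorem 2 shows that a small amount of noise changes the picture.

The exponent $6/7$, statistics of degree four, and masking by heavy cells appear in the work of Canonne, Diakonikolas, Kane and Stewart on conditional independence testing [CDKS18]. Our pairwise statistic is a tool in the same spirit. It is a discrete projected covariance [LKSS24] with double cross-fitting [NR18]. The random elimination in Theorem 3 is a familiar idea, used for example in [Cai07], and its harmonic mean is the classical mean number of records. Here we encode that elimination as a score and prove that, for nested features, no score improves on it.

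## 2 Proofs

Section 2.1 proves the lower bounds for $k=1$, which contain the main ideas. Section 2.2 extends them to general $k$. Section 2.3 proves the upper bounds and completes Theorem 1. Two technical lemmas are proved in the appendix.

### 2.1 Lower bounds: the case $k=1$

A *ranking* of $A\subseteq[p]$ lists its elements from highest to lowest. For a ranking $\sigma=(\sigma_1,\dots,\sigma_p)$ of $[p]$, let $\sigma|_A$ be the induced ranking of $A$. We construct data for which $\sigma_1$ is the relevant feature, while the law of the columns in $A$ depends only on $\sigma|_A$.

#### 2.1.1 Blocks and their moments

A *block* on $A$ is a finitely supported nonnegative measure $\lambda$, with rational masses, on rows $((u_j)_{j\in A},y)$ with $y\in\{\pm1\}$. Its total mass is $|\lambda|$. For a ranking $\tau$ of $A$, the block is *$\tau$-nested* if it is zero or if $\lambda/|\lambda|$ satisfies (1.2) for $\tau$.

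A *signal block* for $\sigma$ is a block on $[p]$ of mass one under which $Y$ is a fair sign, is a function of $U_{\sigma_1}$, and is independent of the vector of remaining coordinates. Such a block is $\sigma$-nested.

Fix $d\ge2$. A *pattern* $\pi$ consists of an integer $1\le r\le d$, signs $y_1,\dots,y_r$, and a partition $\pi_j$ of $[r]$ for each $j\in[p]$. Its *active set* $\operatorname{act}(\pi)$ consists of the $j$ for which $\pi_j$ has a class of size at least two.

Let $\lambda$ be a block on $A$. If $\operatorname{act}(\pi)\subseteq A$, define $m_\pi(\lambda)$ as the $\lambda^{\otimes r}$-measure of the $r$-tuples of rows such that

- the responses are $y_1,\dots,y_r$, and
- for each active $j$, rows in the same class of $\pi_j$ agree in coordinate $j$.

Otherwise put $m_\pi(\lambda)=0$. The vector $m(\lambda)=(m_\pi(\lambda))_\pi$ lies in a finite-dimensional space that depends only on $p$ and $d$. It is unchanged when the values of a coordinate are renamed.

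**Lemma 1 (Matching all marginals).** *For every $\delta>0$ there are an integer $M$ and finite lists $\mathcal B_\sigma$, all of the same length, of $\sigma$-nested blocks supported on $[M]^p\times\{\pm1\}$, such that:*

1. *For each pattern $\pi$, the sum $\sum_{\lambda\in\mathcal B_\sigma}m_\pi(\lambda)$ depends on $\sigma$ only through $\sigma|_{\operatorname{act}(\pi)}$.*
2. *The total mass of $\mathcal B_\sigma$ is positive, and signal blocks carry at least a fraction $1-\delta$ of it.*

*Proof.* For a ranking $\tau$ of a possibly empty set, let $C_\tau$ be the convex cone generated by the moment vectors of $\tau$-nested blocks. Let $\Gamma_A$ be the projection onto the coordinates with $\operatorname{act}(\pi)\subseteq A$. For $A\subseteq B\subseteq[p]$, we claim that
$$
\Gamma_AC_{\sigma|_B}\subseteq C_{\sigma|_A},
\qquad
C_{\sigma|_A}\subseteq\overline{C_\sigma}. \tag{2.1}
$$
The first inclusion holds because marginalization preserves (1.2) and acts on moment vectors as $\Gamma_A$.

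For the second, take a $\sigma|_A$-nested block and add each $j\notin A$ as a coordinate with two components. The first is a copy of the highest member of $A$ ranked below $j$, or a constant if there is none. The second is independent uniform noise on $[L]$. Apart from independent noise, each feature is now a constant or a copy of a member of $A$, in an order that respects $\sigma$. So the new block is $\sigma$-nested. Moments with active set inside $A$ are unchanged, and all others are $O(1/L)$. Letting $L\to\infty$ proves (2.1).

For each $\tau$, choose a rational point $v_\tau$ in the relative interior of $C_\tau$. This is possible because the generators are rational. The map
$$
\Delta_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}\Gamma_A
$$
is the projection onto the coordinates with active set exactly $B$. For a rational $\beta>0$, define
$$
x_\sigma=\sum_{B\subseteq[p]}\beta^{|B|}\Delta_Bv_{\sigma|_B}
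=\sum_{A\subseteq[p]}\beta^{|A|}\Big[v_{\sigma|_A}+\sum_{B\supsetneq A}(-\beta)^{|B\setminus A|}\,\Gamma_Av_{\sigma|_B}\Big].
$$
By the first expression, the $\pi$-coordinate of $x_\sigma$ depends only on $\sigma|_{\operatorname{act}(\pi)}$.

In the second expression, (2.1) shows that each bracket is an $O(\beta)$ perturbation of $v_{\sigma|_A}$ within the span of $C_{\sigma|_A}$. For small $\beta$, every bracket therefore lies in $C_{\sigma|_A}\subseteq\overline{C_\sigma}$. The bracket for $A=[p]$ is $v_\sigma$. Adding a point in the closure of a convex cone to a point in its relative interior gives a point in the relative interior [Roc70, Theorem 6.1]. Hence $x_\sigma$ lies in the relative interior of $C_\sigma$.

We now insert the signal. Let $\lambda_{\sigma,L}$ be the signal block in which every coordinate carries independent uniform noise on $[L]$, and coordinate $\sigma_1$ also carries $Y$. As $L\to\infty$, its moment vector converges to a vector $e$. This vector equals $2^{-r}$ on patterns with empty active set and zero elsewhere. Thus $e$ does not depend on $\sigma$, and it lies in the span of $C_\sigma$.

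The mass of a moment vector is the sum of its two coordinates with $r=1$. Choose a rational $\kappa>0$ such that $\kappa x_\sigma$ has mass at most $\delta$. For large $L$ and every $\sigma$,
$$
\kappa x_\sigma+e-m(\lambda_{\sigma,L})\in C_\sigma ,
$$
and this vector has the same mass as $\kappa x_\sigma$. It is a nonnegative combination of linearly independent generators. The coefficients are rational, because the vector and the generators are rational.

Add $\lambda_{\sigma,L}$ with coefficient one and clear a denominator common to all $\sigma$. We obtain lists whose moment sums are a fixed multiple of $e+\kappa x_\sigma$. They satisfy both assertions. Finally, pad the lists with zero blocks and rename all values to lie in one set $[M]$. ∎

#### 2.1.2 Definition of the prior

Given blocks $\lambda_1,\dots,\lambda_{N'}$ on $[M]^p\times\{\pm1\}$, not all zero, define a distribution by
$$
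\mathbb P(Z=z,\,U=u,\,Y=y)\propto\lambda_z(u,y),\qquad X_j=(Z,U_j). \tag{2.2}
$$
Each feature has at most $N'M$ levels. If all blocks are $\sigma$-nested, then $\mathbb P$ satisfies (1.2) for $\sigma$, since every feature reveals $Z$. On a signal block, $f_{[p]}=Y$ and $f_{[p]\setminus\{\sigma_1\}}=0$. Therefore
$$
\sigma_1\notin S\quad\Longrightarrow\quad \ell(S)\ge\mathbb P(\lambda_Z\text{ is a signal block}). \tag{2.3}
$$

Apply Lemma 1 with $d=\lceil2/\eta\rceil$ and with $\delta/4$ in place of $\delta$. Draw a uniform member of $\mathcal B_\sigma$ and rename the values of each coordinate by an independent uniform permutation of $[M]$. Call the resulting law $\mu_\sigma$. Its mean mass $\bar m>0$ does not depend on $\sigma$.

Next we add rare, heavy, uninformative blocks. Let $\lambda^\circ$ be the uniform block on $[M]^p\times\{\pm1\}$ with integer mass $\Lambda$. It is nested for every ranking. Put
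$$
\nu_\sigma=\mu_\sigma+\frac{\delta\bar m}{4\Lambda}\,\mathrm{Dirac}(\lambda^\circ),
\qquad
\nu_\sigma^r=\int\lambda^{\otimes r}\,\nu_\sigma(d\lambda).
$$
Fix $\rho\in(0,1]$ with $6p\sqrt\rho\le\delta/2$. The heavy block contributes to $\nu^r_\sigma$ a uniform measure of mass $\delta\bar m\Lambda^{r-1}/4$. We can therefore fix $\Lambda$ so large that, for $2\le r\le d$, all point masses of $\nu_\sigma^r$ are within a factor $1+\rho$ of one another. None of these choices depends on $N$.

Set $N'=\lfloor N/M\rfloor$ and $t=N^{-\eta/2}$. Draw $\sigma$ uniformly. Given $\sigma$, draw $\lambda_1,\dots,\lambda_{N'}$ independently from the law proportional to $e^{t|\lambda|}\nu_\sigma(d\lambda)$. Define $\mathbb P$ by (2.2) and put $j_*=\sigma_1$.

#### 2.1.3 Properties of the data

We first use a Poisson sample. Block $z$ produces a $\mathrm{Poisson}(t|\lambda_z|)$ number of independent rows from $\lambda_z/|\lambda_z|$. After averaging over $\lambda_z$, the probability of a given sequence $(w_1,\dots,w_r)$ of rows is proportional to
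$$
\frac{t^r}{r!}\,\nu^r_\sigma(w_1,\dots,w_r). \tag{2.4}
$$
Let $Q_\sigma$ be the law of all these sequences, conditioned on each having length at most $d$. Let $\mathcal C$ collect the lengths, the responses, and any independent auxiliary randomness. Let $U_S$ collect all observed entries of the coordinates in $S$.

**Lemma 2.** *Under $Q_\sigma$:*

1. *The law of $(\mathcal C,U_S)$ depends only on $\sigma|_S$.*
2. *Given $\mathcal C$, the entries of different blocks are independent. Within each block, all point probabilities are within a factor $1+\rho$ of one another.*

*Proof.* The measure $\nu_\sigma^r$ is invariant under renaming the values of each coordinate. Its marginal on $(U_S,Y)$ is therefore determined by the masses of the exact equality patterns, together with the responses. By inclusion–exclusion, these are determined by the moments with active set inside $S$.

For $r\le d$, Lemma 1 shows that these moments depend only on $\sigma|_S$. Taking $S=\emptyset$ shows that the normalizing constant of (2.4), summed over $0\le r\le d$, does not depend on $\sigma$. This proves the first assertion.

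The blocks are independent, and both conditionings act on each block separately. The bound on point probabilities follows from the choice of $\Lambda$ when $r\ge2$. When $r=1$, invariance under renaming makes $U$ exactly uniform given $Y$. ∎

The columns are far from independent in total variation, because there are many blocks. A single comparison of two scores, however, can barely detect their dependence.

**Lemma 3 (Comparing two scores).** *Let $(A_z,B_z)$ be finitely many independent pairs. Suppose each takes values in a finite product set, with all point probabilities within a factor $1+\rho$ of one another, where $0<\rho\le1$. Let $W$ be a function of $(A_z)_z$ and $V$ a function of $(B_z)_z$, with values in a totally ordered set. If $V'$ is a copy of $V$ independent of $W$, then*
$$
|\Pr(W>V)-\Pr(W>V')|\le3\sqrt\rho .
$$

The proof is in Appendix A.1. The next lemma produces the harmonic number. By pairing each score with its tie-breaking rank, we may regard the scores as elements of a totally ordered set in which different subsets never tie.

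**Lemma 4 (Harmonic inequality).** *Let $\sigma$ be uniform and let the data have law $Q_\sigma$. If each $T_S$ is a function of $(\mathcal C,U_S)$, then*
$$
\mathbb E|\hat S|\ge H_p\Pr(\sigma_1\in\hat S)-6p\sqrt\rho .
$$

*Proof.* Put $a_l=\Pr(\sigma_l\in\hat S)$. Fix $i<l$ and a ranking $\sigma$, and write
$$
j=\sigma_i,\qquad J=\{\sigma_{i+1},\dots,\sigma_l\},\qquad O=[p]\setminus(J\cup\{j\}).
$$
Let $\sigma'$ be obtained by moving $j$ down past $J$, so that $\sigma'_l=j$. Define
$$
W=\max\{T_S:\ j\in S\subseteq O\cup\{j\}\},\qquad V=\max\{T_S:\ S\subseteq O\cup J\}.
$$
Since $V$ is the best score among all sets omitting $j$,
$$
\{j\in\hat S,\ \hat S\cap J=\emptyset\}\subseteq\{W>V\}\subseteq\{j\in\hat S\}. \tag{2.5}
$$

Condition on $(\mathcal C,U_O)$. Then $W$ is a function of $U_j$ and $V$ is a function of $U_J$. By Lemma 2(2), Lemma 3 applies under both $Q_\sigma$ and $Q_{\sigma'}$. Under either law, making $W$ and $V$ conditionally independent changes the probability of $\{W>V\}$ by at most $3\sqrt\rho$.

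The rankings $\sigma$ and $\sigma'$ agree on $O\cup\{j\}$ and on $O\cup J$. By Lemma 2(1), the two conditionally independent versions have the same law. Together with (2.5), this gives
$$
Q_\sigma(j\in\hat S,\ \hat S\cap J=\emptyset)\le Q_{\sigma'}(j\in\hat S)+6\sqrt\rho .
$$
The map $\sigma\mapsto\sigma'$ is a bijection. Averaging over $\sigma$ yields
$$
\Pr(\sigma_i\in\hat S,\ \sigma_{i+1},\dots,\sigma_l\notin\hat S)\le a_l+6\sqrt\rho .
$$
This also holds trivially for $i=l$. If $\sigma_1\in\hat S$, then one of these $l$ events occurs. Hence $a_1\le l(a_l+6\sqrt\rho)$, and
$$
\mathbb E|\hat S|=\sum_{l=1}^pa_l\ge a_1H_p-6p\sqrt\rho .\qquad∎
$$

#### 2.1.4 Completing the arguments

**Proof of Theorem 2.** Block masses are bounded independently of $N$, and $e^{t|\lambda|}\to1$ uniformly. Under $\nu_\sigma$, signal blocks carry at least a fraction $(1-\delta/4)/(1+\delta/4)>1-\delta$ of the mean mass. By Chebyshev's inequality, with probability $1-o(1)$ the total mass $\sum_z|\lambda_z|$ is of order $N$ and signal blocks carry at least a fraction $1-\delta$ of it. Condition the prior on this event. Assertion 1 then follows from (2.3).

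In the Poisson sample, the total intensity is of order $N^{1-\eta/2}$. So there are at least $n$ rows with probability $1-o(1)$. The probability that some block has more than $d$ rows is $O(Nt^{d+1})=o(1)$.

Shuffle all rows using independent uniform keys and keep the first $n$. Given the blocks and the total number of rows, these are independent draws from $\mathbb P$. Thus the joint law of $\sigma$ and an ordinary sample from the prior is within $o(1)$ in total variation of the one extracted from $Q_\sigma$.

A score computed from the extracted columns $(X_S,Y)$ is a function of $(\mathcal C,U_S)$, once the keys are included in $\mathcal C$. We set it to zero if there are fewer than $n$ rows. Lemma 4 gives
$$
\mathbb E|\hat S|\ge H_p\Pr(j_*\in\hat S)-\delta/2-o(1),
$$
uniformly over the scores and over $n\le N^{1-\eta}$. This proves assertion 2. ∎

**Proof of Proposition 2.** Let $\mathbb P_\sigma$ be the distribution (2.2) formed from the list $\mathcal B_\sigma$ of Lemma 1. Consider $d$ independent draws. Prescribe their responses and some equalities among their features in $S$, and join two draws when an equality links them.

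Draws in one connected component must come from the same block. The probability of the prescribed event is therefore a product over components. Each factor is a sum $\sum_{\lambda\in\mathcal B_\sigma}m_\pi(\lambda)$ with $\operatorname{act}(\pi)\subseteq S$, divided by a power of the total mass. By Lemma 1 and inclusion–exclusion, $\Phi_S(\mathbb P_\sigma)$ depends only on $\sigma|_S$.

Choose $(S,\sigma)$ maximizing $\Phi_S(\mathbb P_\sigma)$ over all pairs, using the tie-breaking order on $S$. If $S=[p]$, we are done. Otherwise move some $j\notin S$ to the top of $\sigma$. The score of $S$ is unchanged, so $S$ is the maximizer under the new distribution as well. Its loss there is at least $1-\delta$ by (2.3). ∎

### 2.2 Lower bounds: general $k$

We show that $\operatorname{cost}(\mathcal P_k)\ge kH_q$ for $\alpha<1$, where $q=\lfloor p/k\rfloor$. Form $k$ groups $G_1,\dots,G_k$ of $q$ features, and make any remaining features constant.

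Take $k$ independent copies of the construction in Section 2.1.2, with $q$ features and $\eta=1-\alpha$. Each copy has its own uniform ranking. Put $K'=\lfloor K/M\rfloor$ and give each copy $\lfloor(K')^k/k\rfloor$ blocks, a number of order $N$. Index all blocks by distinct vectors $z\in[K']^k$, and choose a block with probability proportional to its mass.

On a block of copy $g$, draw $((U_j)_{j\in G_g},Y)$ from that block and set all other $U_j$ equal to $1$. For every group $G_h$ and $j\in G_h$, put $X_j=(z_h,U_j)$.

The top features of the $k$ groups together reveal $z$ and form a sufficient set, so $\mathbb P\in\mathcal P_k$. For small $\delta$, with probability $1-o(1)$ the signal blocks of each copy have total probability at least $1/(2k)$. As in (2.3), omitting any top feature then loses at least $1/(2k)$. A consistent rule must therefore contain each top feature with probability $1-o(1)$.

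Pass to the conditioned Poisson samples as in the proof of Theorem 2. Fix $g$ and treat the data of the other copies as auxiliary randomness. For $A\subseteq G_g$, define
$$
T'_A=\max\{T_S:\ S\cap G_g=A\}.
$$
These scores satisfy the hypothesis of Lemma 4, and their maximizer is $\hat S\cap G_g$. Hence $\mathbb E|\hat S\cap G_g|\ge H_q-\delta-o(1)$. Summing over $g$ and letting $\delta\to0$ proves the claim.

### 2.3 Upper bounds

#### 2.3.1 A pairwise comparison

Take four disjoint subsamples $I_0,I_1,I_2,I_3$, each of size $n_0=\lfloor n/4\rfloor$. Let $\hat f_{A,i}(x)$ be the mean response over the rows of $I_i$ that agree with $x$ on $A$. For $|A|,|B|\le k$, define
$$
Z_{A,B}=\sum_{s\in I_0}\big(Y^s-\hat f_{A,1}(X^s)\big)\big(\hat f_{B,2}(X^s)-\hat f_{A,3}(X^s)\big).
$$
A term is omitted if any of its three means is over an empty set. Put
$$
\theta=\frac{n_0\varepsilon}{4}\Big(\frac{n_0\varepsilon}{32N}\Big)^3 .
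$$

**Lemma 5.** *For $4\le n\le N$:*

1. $\operatorname{Var}(Z_{A,B})\le208\,n_0$.
2. *If $f_{A\cup B}=f_A$, then $\mathbb EZ_{A,B}=0$.*
3. *If $B$ is sufficient and $\ell(A)>\varepsilon$, then $\mathbb EZ_{A,B}\ge2\theta$.*

The proof is in Appendix A.2.

Consider the $R$ sets consisting of $\emptyset$ and the $k$-subsets of $[p]$. Let $\mathcal E$ be the event that $|Z_{A,B}-\mathbb EZ_{A,B}|<\theta$ for all pairs of these sets. Chebyshev's inequality gives $\Pr(\mathcal E^c)\le208R^2n_0/\theta^2\le\gamma$.

Say that $B$ *beats* $A$ if $Z_{A,B}>\theta\ge Z_{B,A}$. Two sets never beat each other. On $\mathcal E$, Lemma 5 gives two further facts:

- A sufficient $k$-set beats every $A$ with $\ell(A)>\varepsilon$.
- In a nested model, $\{j\}$ can beat $\{i\}$ only if $j$ is ranked above $i$.

#### 2.3.2 Definition of the score

Let $\omega$ be a uniformly random numbering of the $k$-subsets by $1,\dots,R-1$. Call a family $\mathcal A$ of $k$-subsets *admissible* if each member beats $\emptyset$ and beats every member with a smaller number. Define
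$$
T_S=\max\Big\{\sum_{A\in\mathcal A}2^{-\omega(A)}:\ \mathcal A\text{ admissible},\ \bigcup_{A\in\mathcal A}A=S\Big\}.
$$
Put $T_S=0$ if there is no such family, and break ties in favor of $\emptyset$. Only comparisons between subsets of $S$ are involved, so this is a dependence maximizer.

Each weight $2^{-\omega(A)}$ exceeds the sum of all later weights, and subfamilies of admissible families are admissible. The admissible family $\hat{\mathcal A}$ of largest weight is therefore found greedily. Scan the $k$-subsets in the order $\omega$, and accept each one that beats $\emptyset$ and all previously accepted sets. The maximizer $\hat S$ is the union of $\hat{\mathcal A}$.

#### 2.3.3 Completing the arguments

**Proof of Theorem 3.** Let $S_0$ be a sufficient $k$-set, and suppose that $\mathcal E$ holds. If $S_0$ is accepted, then $\ell(\hat S)=0$. Otherwise $S_0$ fails to beat some $A\in\hat{\mathcal A}\cup\{\emptyset\}$. Then $\ell(\hat S)\le\ell(A)\le\varepsilon$.

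To bound the size, condition on the data. For a collection $\mathcal K$ of $k$-sets that all beat $\emptyset$, let $F(\mathcal K)$ be the expected number accepted when $\mathcal K$ is scanned in random order. The first set $A$ is uniform and is accepted. After that, only
$$
\mathcal K_A=\{B\in\mathcal K:\ B\text{ beats }A\}
$$
remains eligible, again in uniformly random order. With $c=|\mathcal K|\ge1$,
$$
F(\mathcal K)=1+\frac1c\sum_{A\in\mathcal K}F(\mathcal K_A),\qquad F(\emptyset)=0 .
$$
No two sets beat each other, so the average of $|\mathcal K_A|$ is at most $(c-1)/2$. Induction and Jensen's inequality give
$$
F(\mathcal K)\le1+\log_2\frac{c+1}2=\log_2(c+1).
$$
Hence $\mathbb E|\hat S|\le k\log_2R$.

Now suppose that the model is nested and $\mathcal E$ holds. The $i$th highest member $A$ of $\mathcal K$ has $|\mathcal K_A|\le i-1$. With $H_0=0$, induction gives
$$
F(\mathcal K)\le1+\frac1c\sum_{i=1}^{c}H_{i-1}=H_c .
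$$
The event $\mathcal E^c$ contributes at most $p\gamma$ to $\mathbb E|\hat S|$. ∎

**Proof of Theorem 1.** In Theorem 3, take $\varepsilon=N^{-(7\alpha-6)/16}$. Then $\varepsilon\to0$ and $\gamma\to0$. Since $\ell\le1$, the rule is consistent, and both upper bounds follow.

Under the prior of Theorem 2 with $\eta=1-\alpha$, a consistent rule has $\Pr(j_*\in\hat S)\to1$. Thus $\operatorname{cost}(\mathcal P_{\rm nest})\ge H_p-\delta$ for every $\delta>0$. Section 2.2 gives the lower bound for $\mathcal P_k$. ∎

**Proof of Proposition 1.** For $6/7<\alpha<1$, use the same $\varepsilon$. Select a $k$-set that no other $k$-set beats, or an arbitrary $k$-set if there is none. On $\mathcal E$, a sufficient $k$-set qualifies by Lemma 5(2), and every qualifying set has loss at most $\varepsilon$.

For $\alpha>1$, consider functions of $X_S$ with values in the grid of mesh $1/n$ in $[-1,1]$. Score each $k$-set by minus the least empirical squared error among these functions, and give all other sets the score $-\infty$. There are at most $R(2n+1)^N$ functions in total. By Hoeffding's inequality and a union bound, the expected excess risk of the empirical minimizer is
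$$
O\Big(n^{-2}+\sqrt{(N\log n+\log R)/n}\Big)=o(1).
$$
This excess risk is an upper bound on $\mathbb E\,\ell(\hat S)$. ∎

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 3

For one pair, the ratio of the joint probability to the product of the marginals lies in $[(1+\rho)^{-2},(1+\rho)^2]$. It is therefore within $3\rho$ of one. For centered functions $g,h$ of unit variance,
$$
|\mathbb E\,g(A_z)h(B_z)|\le3\rho\,\mathbb E|g(A_z)|\,\mathbb E|h(B_z)|\le3\rho .
$$
Witsenhausen's theorem [Wit75] states that, for independent pairs, the maximal correlation between $(A_z)_z$ and $(B_z)_z$ is the largest of the individual maximal correlations. Indicators have variance at most $1/4$. Hence
$$
|\Pr(E\cap F)-\Pr(E)\Pr(F)|\le\rho \tag{A.1}
$$
for all events $E$ determined by $W$ and $F$ determined by $V$.

The variables $W,V$ take finitely many values, so we may assume they are integers. Let $\tilde W=W-\xi$, where $\xi$ is independent and uniform on $(0,1)$. Then $W>V$ exactly when $\tilde W>V$. Conditioning on $\xi$ shows that (A.1) also holds for $\tilde W$.

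Let $J=\lceil\rho^{-1/2}\rceil$. Choose $-\infty=t_0<\dots<t_J=\infty$ so that each event $E_i=\{t_{i-1}<\tilde W\le t_i\}$ has probability $1/J$. Then
$$
\sum_i\Pr(E_i,\ V\le t_{i-1})\le\Pr(W>V)\le\sum_i\Pr(E_i,\ V\le t_i).
$$
The same bounds hold with $V'$ in place of $V$, and in that case they differ by $1/J$. By (A.1), replacing $V$ with $V'$ changes each bound by at most $J\rho$. The two probabilities thus differ by at most $J\rho+1/J\le3\sqrt\rho$. ∎

### A.2 Proof of Lemma 5

*Mean.* Let $w_A(x)=1-(1-\mathbb P(X_A=x_A))^{n_0}$ be the probability that a subsample contains the value $x_A$. A cell mean is unbiased given that the cell is nonempty, and the four subsamples are independent. Therefore
$$
\mathbb EZ_{A,B}=n_0\,\mathbb E\big[w_A^2\,w_B\,(f_{A\cup B}-f_A)(f_B-f_A)\big].
$$
This proves assertion 2.

If $B$ is sufficient, the right side equals $n_0\mathbb E[w_A^2w_B(f_B-f_A)^2]$, and $\mathbb E(f_B-f_A)^2=\ell(A)>\varepsilon$. Call a value of $X_A$ or $X_B$ *rare* if its probability is below $\varepsilon/(16N)$. The event that either value is rare has probability at most $\varepsilon/8$, so it contributes at most $\varepsilon/2$ to $\ell(A)$. Outside that event,
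$$
w_A,\ w_B\ \ge\ 1-e^{-n_0\varepsilon/(16N)}\ \ge\ \frac{n_0\varepsilon}{32N}.
$$
This proves assertion 3.

*Variance.* The Efron–Stein inequality [BLM13, Theorem 3.1] bounds the variance by the sum, over rows, of the mean squared change in $Z_{A,B}$ when that row is deleted. Deleting a row of $I_0$ changes $Z_{A,B}$ by at most $4$.

Consider a row of $I_1$ with $X_A=a$. Let $c_0,c_1$ be the numbers of rows with this value in $I_0,I_1$. Deleting it changes each of at most $c_0$ terms by at most $4/c_1$. This includes the case $c_1=1$, in which those terms disappear.

Put $u=n_0\mathbb P(X_A=a)$. Given the deleted row, $c_0$ and $c_1$ are independent, $\mathbb Ec_0^2\le u+u^2$, and $c_1-1$ is binomial with parameters $n_0-1$ and $u/n_0$. Summing the binomial probabilities gives $\mathbb E[1/(c_1(c_1+1))]\le u^{-2}$. Consequently
$$
\mathbb E(c_0/c_1)^2\le(u+u^2)\min(1,2u^{-2})\le4 .
$$
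The mean squared change is at most $64$. The same argument applies to $I_3$, and to $I_2$ with $B$ in place of $A$. The variance is therefore at most $(16+3\cdot64)n_0=208n_0$. ∎
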